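# Learning Random Quadratic Transformations of Gaussians at Every Polynomial Overcompleteness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of symmetric matrices $Q_1,\ldots,Q_d\in\mathbb R^{m\times m}$ from samples of $(x^TQ_1x,\ldots,x^TQ_dx)$, where $x\sim\mathcal N(0,I_m)$ is hidden. The polynomial-time algorithm of Chen, Li, Li and Zhang [4] needs $d\gtrsim m^2$. We prove that, for Gaussian matrices $Q_a$, $d\ge m^{\gamma}$ is enough for every fixed $\gamma>0$. The matrices are recovered to accuracy $\epsilon$, up to a common rotation, from $m^{O(1/\gamma)}\epsilon^{-2}$ samples in polynomial time. We also prove that every estimator needs $m^{\Omega(\log m/\log d)}$ samples when $2\le d\le m^{1/40}$. Hence the exponent $1/\gamma$ has the optimal order, and the condition $d\ge m^{\Omega(1)}$ cannot be weakened.

## I. Introduction and an overview of main results

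A generative model produces data by applying an unknown map to a hidden Gaussian vector. Quadratic maps are the first nonlinear case. We observe i.i.d. copies $Y_1,\ldots,Y_n$ of
$$Y=(x^TQ_1x,\ldots,x^TQ_dx),\qquad x\sim\mathcal N(0,I_m),\tag{I.1}$$
and want to estimate $Q=(Q_1,\ldots,Q_d)$. The law of $Y$ does not change under a common rotation of the matrices, so the loss is
$$\mathrm{dist}(\hat Q,Q):=\min_{V^TV=I}\ \max_{a\le d}\|\hat Q_a-VQ_aV^T\|_2,$$
where $\|\cdot\|_2$ is the Frobenius norm. The problem has been approached from several directions.

**Example 1. Polynomial generators.** Model (I.1) is a network with one hidden layer of quadratic units. Li and Dou [10] treated structured polynomial generators. Chen, Li, Li and Zhang [4] asked when polynomial transformations of Gaussians can be learned efficiently. They gave a polynomial-time algorithm for smoothed quadratic instances with $m=\tilde O(\sqrt d)$, and showed that worst-case instances can need exponentially many samples.

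**Example 2. Traces of matrix products.** The cumulants of $Y$ are, up to constants, the coefficients of the polynomials $\mathrm{tr}(\sum_az_aQ_a)^k$. Orders two and three give the tensor ring decomposition problem of [4]. Kayal, Nair and Saha [8] solved related reconstruction problems for random products of linear matrices, also with quadratically many variables.

**Example 3. Dictionaries with low rank codes.** Model (I.1) applies an unknown linear map to an unknown rank one matrix. Soh and Chandrasekaran [12] studied non-symmetric models of this type under a restricted isometry condition, which forces $d\gtrsim m$. They proved local convergence of an alternating method.

*Gaussian instances.* We take the $Q_a$ to be independent GOE matrices, that is, copies of $(G+G^T)/\sqrt{2m}$, where $G$ has i.i.d. standard normal entries. Then $\|Q_a\|_2\approx\sqrt m$.

The argument of [4] uses the fact that the $Q_a$ span all symmetric matrices. We know of no published polynomial-time guarantee for $d\ll m^2$, even for Gaussian instances. When $d\ll m$, a sample does not determine its hidden vector even if $Q$ is known. Our first result covers both regimes.

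**Theorem I.1.** *There is an absolute constant $C$ with the following property. Let $\gamma\in(0,1]$, $m\ge m_0(\gamma)$, $m^\gamma\le d\le e^{\sqrt m}$ and $\epsilon\in(0,1)$. There is an algorithm that uses at most $m^{C/\gamma}\epsilon^{-2}$ samples and $d\,m^{C/\gamma}\epsilon^{-2}$ operations, and returns $\hat Q$ with*
$$\mathrm{dist}(\hat Q,Q)\le\epsilon$$
*with probability at least $1-1/m$ over $Q$ and the samples.*

Operations are counted in real arithmetic, with spectral decompositions at polynomial cost. Since $\mathbb E(x^TAx)^2\le(m+2)\|A\|_2^2$, the law generated by $\hat Q$ is also within Wasserstein distance $\sqrt{d(m+2)}\,\epsilon$ of the true law.

The next theorem shows that the dependence on $\gamma$ is unavoidable, whatever the running time.

**Theorem I.2.** *There are absolute constants $\epsilon_0,C>0$ such that, for large $m$, if*
$$2\le d\le m^{1/40}\qquad\text{and}\qquad n\le m^{\log m/(16\log d)},$$
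*then every estimator satisfies $\mathbb P\big(\mathrm{dist}(\hat Q,Q)\le\epsilon_0\sqrt m\big)\le C/m$, where the probability is over $Q$ and the samples.*

Thus, for $d=m^\gamma$ with $\gamma\le1/40$, the sample complexity is $m^{\Theta(1/\gamma)}$. For $2\le d=m^{o(1)}$ it is superpolynomial. We do not extend the smoothed guarantee of [4], and we have not optimized $C$.

The algorithm has three stages.

1. Cumulants of order $O(1/\gamma)$ give rough approximations of the operators $A\mapsto Q_aA+AQ_a$ in an unknown basis.
2. Maximizing a Schatten-4 norm finds an approximately rank one matrix in that basis. This gives estimates of the $Q_a$ with small spectral norm error.
3. A constrained Gauss–Newton iteration reaches any desired accuracy.

Several ideas have precedents. Grouping the modes of a high order tensor is a standard way to handle overcompleteness, as in Bhaskara et al. [3]. Barak, Kelner and Steurer [2] find sparse vectors by maximizing a fourth moment, and Ge et al. [5] analyze quartic objectives through second order conditions. Kitaev [9] treats an almost idempotent channel as an approximate algebra, which is close in spirit to our second stage.

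Section II collects the tools. Section III proves recovery under a deterministic assumption, and Section IV deduces Theorem I.1 from it. Section V proves Theorem I.2. The random matrix estimates are in the Appendix.

## II. Definitions and Preliminaries

*Notation.* We write $\|\cdot\|_q$ for the Schatten-$q$ norm, so that $\|\cdot\|_\infty$ is the spectral norm. The Euclidean norm is $|\cdot|$, and $\langle A,B\rangle=\mathrm{tr}(A^TB)$. For a linear map between matrix spaces, $\|\cdot\|_{p\to q}$ is the induced norm. An average over a finite set is written $\operatorname{avg}$.

Outside Section V, constants in $\lesssim$ and $O(\cdot)$ depend only on $\gamma$, and $m$ is large in terms of $\gamma$. For operators between Euclidean spaces, $A=B+O(t)$ means that $A-B$ has operator norm $\lesssim t$.

Let $\mathbb S$ be the space of symmetric $m\times m$ matrices, $\mathbb S_0$ its traceless part, and $P$ the orthogonal projection onto $\mathbb S_0$. Put
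$$\tau(A)=\tfrac1m\mathrm{tr}A,\qquad \Omega(A)=\tau(A)I,\qquad J(X)A=XA+AX,\qquad J_0(X)=PJ(X)P.$$

*Cumulants.* Let
$$\Theta(X_1,\ldots,X_k):=\sum_{\pi}\mathrm{tr}(X_1X_{\pi(2)}\cdots X_{\pi(k)}),$$
where the sum is over the $(k-1)!$ cyclic orders. This form is symmetric in its arguments. With $Q(z)=\sum_az_aQ_a$, for small $z$ we have
$$\log\mathbb Ee^{\langle z,Y\rangle}=-\tfrac12\log\det(I-2Q(z))=\sum_{k\ge1}\frac{2^{k-1}}k\mathrm{tr}\,Q(z)^k.\tag{II.1}$$
Hence the joint cumulant of the coordinates $a_1,\ldots,a_k$ of $Y$ is $2^{k-1}\Theta(Q_{a_1},\ldots,Q_{a_k})$.

*Blocks and bundles.* Fix
$$b=\lfloor m^{\gamma/2}\rfloor,\qquad\eta=b^{-1/3},\qquad\ell=\lceil100/\gamma\rceil.$$
Then
$$\eta\ge m^{-1/6},\qquad \eta^{\ell/6}\le m^{-2},\qquad m^2b^{-\ell/2}\le b^{-1/2}.\tag{II.2}$$
Choose $2\ell+1+R$ disjoint subsets of $\{1,\ldots,d\}$ of size $b$, called *blocks*. The constant $R=R(\gamma)$ is fixed in Lemma 6. For a block $B$, define on $\mathbb R^{m\times m}$ the map
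$$\Phi_B(A)=\operatorname{avg}_{s\in B}Q_sAQ_s.$$

A *bundle* of length $k$ is a list of distinct blocks $B_1,\ldots,B_k$. For $S\in B_1\times\cdots\times B_k$, let $Q_S$ be the corresponding list of matrices. The bundle defines maps $F,F_X:\mathbb S\to\mathbb R^{b^k}$ by
$$(FA)_S=\sqrt{m/b^k}\ \Theta(A,Q_S),\qquad (F_XA)_S=\sqrt{m/b^k}\ \Theta(A,X,Q_S).$$
Note that $F_I=(k+1)F$. Two disjoint bundles of length $\ell$, with maps $F$ and $F'$, define the $b^\ell\times b^\ell$ matrix
$$K_X(S,S')=(m/b^\ell)\,\Theta(X,Q_S,Q_{S'}).$$

*Wick's formula.* For fixed $X,X'\in\mathbb S$, let $\Gamma_{X,X'}$, $\Gamma_X$ and $\Gamma$ be the expectations of $F_X^*F_{X'}$, $F^*F_X$ and $F^*F$ for a bundle of independent GOE matrices. A *monomial* in some symmetric matrices is a product of normalized traces $\tau(\cdots)$ in which each matrix occurs exactly once.

**Lemma 1.** *Let $k\in\{\ell,\ell+1\}$. Then $m^{-1}\langle A,\Gamma_{X,X'}A'\rangle$ is a linear combination of monomials in $A,X,A',X'$. The coefficients are nonnegative, $O(1)$, and depend only on $m$ and $k$. Moreover,*
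$$\Gamma=c_1\mathrm{Id}+c_1'\Omega,\qquad P\Gamma_XP=c_2J_0(X)+c_2'\tau(X)P,$$
*where the four coefficients are computable, nonnegative and $O(1)$, and $c_2\ge c_1\ge1$.*

*Proof.* The first quantity equals $\mathbb E\,\Theta(A,X,G_1,\ldots,G_k)\Theta(A',X',G_1,\ldots,G_k)$ for independent GOE matrices $G_i$. Fix the two cyclic orders and use
$$\mathbb EG_{ij}G_{pq}=(\delta_{ip}\delta_{jq}+\delta_{iq}\delta_{jp})/m.$$
Each resulting term is $m^{u-k}$ times a monomial, where $u$ is the number of closed index loops. Every loop passes through one of the $k$ gaps between consecutive Gaussian factors of the first trace, and each gap belongs to one loop. Thus $u\le k$.

The same argument applies when $X$ or $X'$ is absent. Monomials containing $\tau(A)$ or $\tau(A')$ vanish on $\mathbb S_0$, which gives the two formulas.

The product $\mathrm{tr}(AG_1\cdots G_k)\,\mathrm{tr}(A'G_k\cdots G_1)$ contributes $\tau(AA')$ with $u=k$. So $c_1\ge1$. The cyclic orders in which $X$ is adjacent to $A'$ add up to $\Theta(J(X)A',G_1,\ldots,G_k)$, and they contribute $c_1$ to $c_2$. All other contributions are nonnegative. ∎

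By Hölder's inequality, Lemma 1 also gives $\|\Gamma_{X,X'}\|_{2\to2}\lesssim\|X\|_\infty\|X'\|_\infty$.

*Interpolation.* By the Riesz–Thorin theorem for Schatten classes [11], a linear map $\Delta$ on a full matrix space satisfies
$$\|\Delta\|_{4\to4}\lesssim\|\Delta\|_{2\to2}^{1/2}\,\|\Delta\|_{\infty\to\infty}^{1/2}.\tag{II.3}$$
The same holds on the traceless symmetric matrices, because the orthogonal projection onto them has norm at most 2 in every Schatten norm.

*Gaussian chaos.* Let $H=\sum g^{(1)}_{i_1}\cdots g^{(p)}_{i_p}H_{i_1\ldots i_p}$, where the $g^{(j)}$ are independent standard Gaussian vectors and the coefficients are matrices. A *flattening* is the matrix of all coefficient entries obtained by attaching each index $i_j$ either to the row index or to the column index. The following is the iterated noncommutative Khintchine inequality of Haagerup and Pisier [6]; see also [1].

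**Proposition 1.** *Suppose all index ranges have size at most $D$ and all flattenings have spectral norm at most $\sigma$. Then, for every integer $r\ge1$,*
$$(\mathbb E\|H\|_\infty^{2r})^{1/2r}\le(Cr)^{p/2}D^{(p+1)/2r}\sigma.$$

*Metric entropy.* For $t\in(0,1)$, the orthogonal group has a $t$-net in spectral norm of size at most $(C/t)^{m(m-1)/2}$, by Szarek [13].

## III. Recovery under general settings

In this section $Q$ is deterministic and satisfies the following assumption. Condition (b) is a quantum expander condition, as in Hastings [7].

**Assumption 1.** We have $\|Q_a\|_\infty\le3$ for all $a\le d$. In addition, with $s,t$ ranging over indices that lie in blocks:

- **(a)** $|\tau(Q_s)|\le1/b$ and $|\tau(Q_sQ_t)-\delta_{st}|\le1/b$.
- **(b)** Every block satisfies $\|\Phi_B-\Omega\|_{2\to2}\le\eta$ and $\|\Phi_B(I)-I\|_\infty\le\eta$.
- **(c)** For distinct blocks $B,B'$, the block matrix with $(s,t)$ entry $Q_tQ_s$, for $s\in B$ and $t\in B'$, has spectral norm at most $\eta b$.
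- **(d)** For every bundle of length $\ell$ or $\ell+1$, we have $\|F_X^*F_{X'}-\Gamma_{X,X'}\|_{2\to2}\le\eta$ whenever each of $X,X'$ is $I$ or a matrix $Q_s$ outside the bundle.
- **(e)** For any two disjoint bundles of length $\ell$, and $X=I$ or a matrix $Q_s$ outside both,
$$\big\|K_X-\big(F_XF'^*+FF_X'^*-FJ(X)F'^*\big)\big\|_\infty\le\eta.$$

The input consists of the numbers $\Theta(Q_{a_1},\ldots,Q_{a_k})$ with $k\le2\ell+1$ and at most one index outside the blocks. Each is given with additive error at most $\zeta\le m^{-3}$.

The first $2\ell$ blocks form two bundles. The next block is called $B_0$, and the last $R$ blocks form the *core*.

**Lemma 2.** *Let $N=\dim\mathbb S_0$. We can compute symmetric $N\times N$ matrices $M_s$, for $s$ in $B_0$ and in the core, such that $M_s=J_0(Q_s)+O(\eta)$ under one isometric identification of $\mathbb R^N$ with $\mathbb S_0$.*

*Proof.* The input gives $K_I$ and $K_{Q_s}$ with spectral error $O(m\zeta)$. It gives $FI$ and $F'I$, whose norms are of order $\sqrt m$, with error $O(\sqrt m\zeta)$. These errors are absorbed in $O(\eta)$ below.

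By (d) and Lemma 1, the restriction of $F$ to $\mathbb S_0$ is $\sqrt{c_1}U_0+O(\eta)$ for an isometry $U_0$. Also $|\langle FI,FA\rangle|\lesssim\eta\sqrt m\|A\|_2$ for $A\in\mathbb S_0$. So the projection $\pi$ onto $(FI)^\perp$ satisfies $\pi F=\sqrt{c_1}U_0P+O(\eta)$. The same holds for the second bundle. Condition (e) with $X=I$ now gives
$$\pi K_I\pi'/(2\ell c_1)=U_0U_0'^*+O(\eta).$$

Let $U$ and $U'$ contain the top $N$ left and right singular vectors of this matrix. Its top $N$ singular values are $1+O(\eta)$ and the others are $O(\eta)$. Hence $UU'^*=U_0U_0'^*+O(\eta)$. In particular $U=U_0(U_0'^*U')+O(\eta)$, so $U_0'^*U'$ is within $O(\eta)$ of an isometry $\mathbb R^N\to\mathbb S_0$. Use this isometry as the identification. Then $U=U_0+O(\eta)$ and $U'=(U'U^*)U=U_0'+O(\eta)$.

Let $X=Q_s$. By (d),
$$U^*F=\sqrt{c_1}P+O(\eta),\qquad U^*F_X=c_1^{-1/2}P\Gamma_X+O(\eta),$$
and likewise for the second bundle. By (e), Lemma 1 and $|\tau(X)|\le\eta$,
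$$U^*K_XU'=(2c_2-c_1)J_0(X)+O(\eta).$$
Divide by $2c_2-c_1\ge1$ and take the symmetric part. ∎

The error $\eta$ is much larger than the typical eigenvalue gaps of $J_0(Q_s)$, so diagonalizing $M_s$ does not reveal the basis. We work instead with a space of operators on which the error is small in two Schatten norms at once.

Let $\mathbb W$ be the space of traceless symmetric operators on $\mathbb S_0$. For $W\in\mathbb W$, let $\Psi W$ be the traceless part of $\operatorname{avg}_{s\in B_0}M_sWM_s$. The map $\Psi$ is self-adjoint. Let $\mathbb V$ be the span of its eigenvectors with eigenvalue above $1/2$. Put $\theta=\eta^{1/2}$.

**Lemma 3.** *There is a linear bijection $W\mapsto A_W$ from $\mathbb V$ to $\mathbb S_0$ such that*
$$\|W-J_0(A_W)\|_q\lesssim\theta\|W\|_q\qquad(q=2,4).\tag{III.1}$$
*The computable forms $h(W)=\mathrm{tr}(W^2)/m$ and $f(W)=\mathrm{tr}(W^4)/m-3h(W)^2/m$ satisfy*
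$$h(W)=(1+O(\theta))\|A_W\|_2^2,\qquad f(W)=(1+O(\theta))\|A_W\|_4^4.\tag{III.2}$$
*Finally, $\|\Psi^\ell\|_{2\to\infty}\lesssim m^{-1/2}$.*

*Proof.* If $A$ has eigenvalues $\lambda_i$, then $J(A)$ has eigenvalues $\lambda_i+\lambda_j$, $i\le j$, on $\mathbb S$. It differs there from $J_0(A)$ by an operator of rank at most two and norm $O(\|A\|_\infty)$. Hence, for $A\in\mathbb S_0$,
$$\begin{aligned}\mathrm{tr}J_0(A)^2&=(m+O(1))\|A\|_2^2,\\ \mathrm{tr}J_0(A)^4&=(m+O(1))\|A\|_4^4+3\|A\|_2^4.\end{aligned}\tag{III.3}$$
By rotation invariance, $\mathrm{tr}J_0(A)=0$ and $J_0^*J_0=\kappa\,\mathrm{Id}$ on $\mathbb S_0$, where $\kappa=m+O(1)$. So $\Pi=J_0J_0^*/\kappa$ is the orthogonal projection of $\mathbb W$ onto $J_0(\mathbb S_0)$.

View $W=PWP$ as an operator on $\mathbb R^m\otimes\mathbb R^m$. Then
$$J_0(A)=2P(A\otimes I)P=2P(I\otimes A)P,\qquad J_0^*W=2\,\mathrm{tr}_1W,$$
where $\mathrm{tr}_1$ is the partial trace. Since $\|\mathrm{tr}_1W\|_\infty\le m\|W\|_\infty$ and $\|J_0(A)\|_\infty\le2\|A\|_\infty\le 2\|A\|_2$, we get
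$$\|\Pi\|_{\infty\to\infty}\lesssim1,\qquad\|\Pi\|_{2\to\infty}\lesssim m^{-1/2}.$$

Next,
$$\operatorname{avg}_{s\in B_0}J_0(Q_s)WJ_0(Q_s)=4P\,(\Phi_{B_0}\otimes\mathrm{Id})(W)\,P.$$
Replacing $\Phi_{B_0}$ by $\Omega$ turns the right side into $J_0J_0^*W/m$. By (b) and Lemma 2, $\Delta:=\Psi-\Pi$ satisfies $\|\Delta\|_{2\to2}\lesssim\eta$. Since $\|M_s\|_\infty\lesssim1$, also $\|\Delta\|_{\infty\to\infty}\lesssim1$. Now (II.3) gives $\|\Delta\|_{4\to4}\lesssim\theta$ and $\|\Pi\|_{4\to4}\lesssim1$.

On the circle $|z-1|=1/2$, the resolvent
$$(z-\Pi)^{-1}=(z-1)^{-1}\Pi+z^{-1}(\mathrm{Id}-\Pi)$$
is bounded in the $2\to2$ and $4\to4$ norms. By a Neumann series and contour integration, the spectral projection onto $\mathbb V$ is within $O(\theta)$ of $\Pi$ in both norms. The two projections therefore have equal rank, and $\Pi W=J_0(A_W)$ defines a bijection satisfying (III.1). Then (III.2) follows from (III.3) and $\|A\|_2^4\le m\|A\|_4^4$.

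For the last claim, expand $(\Pi+\Delta)^\ell$. In a term containing $\Pi$, use the $2\to\infty$ bound for one such factor, the $2\to2$ bounds to its right, and the $\infty\to\infty$ bounds to its left. The remaining term satisfies $\|\Delta^\ell\|_{2\to\infty}\lesssim\eta^\ell\le m^{-1/2}$. ∎

For a unit vector $v$, put $W_v=J_0(vv^T-I/m)$.

**Lemma 4.** *We can compute $W\in\mathbb V$ such that, for some unit vector $v$ and some sign, $\|\pm W-W_v\|_2\lesssim\sqrt{\theta m}$.*

*Proof.* Regard $h$ and $f$ as forms in $A=A_W$, and use the same letters for their symmetric multilinear versions. By (III.2) and polarization, these differ from the multilinear versions of $\mathrm{tr}A^2$ and $\mathrm{tr}A^4$ by $O(\theta)$ times the product of the Schatten-2 and Schatten-4 norms of the arguments, respectively.

We compute a point with $h(A)=1$ such that, whenever $h(A,B)=0$ and $h(B)=1$,
$$|f(A,A,A,B)|\le\theta/m,\qquad3f(A,A,B,B)\le f(A)+\theta/m.\tag{III.4}$$
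Both conditions can be tested in $\mathbb V$ by linear algebra. For such $B$,
$$\frac{f(A+tB)}{h(A+tB)^2}=f(A)+4tf(A,A,A,B)+2t^2\big(3f(A,A,B,B)-f(A)\big)+O(|t|^3).$$
If a condition fails, a step $t=\pm c\theta/m$ followed by normalization increases $f$ by $\gtrsim(\theta/m)^3$. Since $f$ is bounded on $\{h=1\}$, the search stops after $O((m/\theta)^3)$ steps.

Let $A$ have eigenvalues $|\lambda_1|\ge|\lambda_2|\ge\cdots$ and orthonormal eigenvectors $v_i$. Put $\phi=\sum\lambda_i^4$. Then $\sum\lambda_i^2=1+O(\theta)$ and $1/m\lesssim\phi\lesssim1$, so $\theta/m\lesssim\theta\phi$. We test (III.4) in three directions.

First, take $B=\sum s_i\lambda_iv_iv_i^T$, where $s$ is a vertex of the polytope
$$\{s\in[-1,1]^m:\ \mathrm{tr}B=0,\ h(A,B)=0\}.$$
All but at most two of the $s_i$ equal $\pm1$. Also $\|B\|_4^4\le\phi$ and $h(B)\le1+O(\theta)$. The second condition, in its homogeneous form, gives $3(\phi-2\lambda_1^4)\le(1+O(\theta))\phi$. Thus
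$$\phi\le4\lambda_1^4.\tag{III.5}$$

Second, the first condition implies $f(A,A,A,B)=f(A)h(A,B)+O(\theta\|B\|_2/m)$ for every $B\in\mathbb S_0$. Take $B=v_1v_1^T-I/m$. Since $|\mathrm{tr}A^3|/m\le m^{-3/4}\phi^{3/4}$, we obtain
$$\lambda_1^3=\phi\lambda_1+O(\theta\phi^{3/4}).$$
With (III.5), this gives $\phi=(1+O(\theta))\lambda_1^2$. Consequently
$$\lambda_1^2\ge1/5,\qquad\sum_i\lambda_i^2(\lambda_1^2-\lambda_i^2)\lesssim\theta.\tag{III.6}$$

Third, let $B$ be the traceless part of $\beta_1v_1v_1^T+\beta_2v_2v_2^T$, where the unit vector $\beta\in\mathbb R^2$ is chosen so that $h(A,B)=0$. The second condition gives $3\lambda_2^2\le\lambda_1^2+O(\theta)$. Hence $\lambda_1^2-\lambda_i^2\ge1/10$ for $i\ge2$, and (III.6) gives $\sum_{i\ge2}\lambda_i^2\lesssim\theta$.

Therefore $\|\pm A-(v_1v_1^T-I/m)\|_2\lesssim\sqrt\theta$. The claim follows from (III.1) and (III.3). ∎

The next lemma turns this Frobenius norm bound into spectral norm estimates of the matrices themselves.

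**Lemma 5.** *We can compute symmetric matrices $Z_s$, for $s$ in the core, such that $\|Z_s-V^TQ_sV\|_\infty\lesssim\eta^{1/4}$ for one orthogonal matrix $V$.*

*Proof.* For $w\in\mathbb R^m$, define $L_w:\mathbb R^m\to\mathbb S$ by $L_wx=(wx^T+xw^T)/\sqrt2$. Direct calculation gives
$$L_wL_w^*=J(ww^T),\qquad L_v^*L_w=wv^T+\langle v,w\rangle I,\qquad J(X)L_v=L_vX+L_{Xv}.\tag{III.7}$$
Also $PL_v=L_v+O(m^{-1/2})$, so $W_v=L_vL_v^*+O(m^{-1/2})$.

Expand $\operatorname{avg}_{s\in B_0}J(Q_s)L_vL_v^*J(Q_s)$ using (III.7). By (b), the two square terms are
$$L_v\Phi_{B_0}(I)L_v^*=L_vL_v^*+O(\eta),\qquad J(\Phi_{B_0}(vv^T))=O(\eta).$$
The cross terms are $O(\sqrt\eta)$ by the operator Cauchy–Schwarz inequality. Hence $\Psi W_v=W_v+O(\theta)$. Since $\|\Psi\|_{\infty\to\infty}\lesssim1$, also $\Psi^\ell W_v=W_v+O(\theta)$. Lemmas 3 and 4 then give
$$\pm\Psi^\ell W=L_vL_v^*+O(\eta^{1/4}).$$

The operator $L_vL_v^*$ has rank $m$ and nonzero eigenvalues in $\{1,2\}$, which determines the sign. Write the top $m$ eigencomponents of $\pm\Psi^\ell W$ as $LL^*$, with $L:\mathbb R^m\to\mathbb R^N$. From $L=(LL^*)L(L^*L)^{-1}$ we get $L=L_vT+O(\eta^{1/4})$ for a bounded square matrix $T$. Substituting this back gives $TT^T=I+O(\eta^{1/4})$. So $L=L_vV+O(\eta^{1/4})$ for an orthogonal $V$.

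Write $L^+=(L^*L)^{-1}L^*$. By (III.7), $L_v^*L_v=I+vv^T$ and
$$L_v^+J(X)(L_v^+)^*=X+(v^TXv)(I-vv^T).$$
The top unit eigenvector $u$ of $L^*L$ is within $O(\eta^{1/4})$ of $\pm V^Tv$. Put $Z_s'=L^+M_s(L^+)^*$. Then $u^TZ_s'u=v^TQ_sv+O(\eta^{1/4})$, so
$$Z_s=Z_s'-(u^TZ_s'u)(I-uu^T)$$
has the required property. ∎

We now turn to refinement. For a family $E=(E_s)$ of symmetric matrices indexed by the core, put
$$\|E\|_{\rm av}^2=\operatorname{avg}_s\tau(E_s^2),\qquad\|E\|_{\max}=\max_s\|E_s\|_\infty,\qquad H(E)=\operatorname{avg}_sE_sQ_s.$$
Let $H_-(E)$ be the antisymmetric part of $H(E)$.

Put $k=\ell+2$ and $\mathcal T(Z)=(\Theta(Z_S))_S$, where $S$ runs over the $k$-element subsets of the core that meet each block at most once. Let $|\cdot|_{\rm av}$ be the root mean square over $S$. The map $\mathcal T$ is invariant under common rotations.

**Lemma 6.** *If $R=R(\gamma)$ is large enough, then every family $E$ satisfies*
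$$\|E\|_{\rm av}\lesssim|D\mathcal T(Q)E|_{\rm av}+m^{-1/2}\|H_-(E)\|_2.$$

*Proof.* The entries of $D\mathcal T(Q)E$ are $\sum_{s\in S}\Theta(E_s,Q_{S\setminus s})$. Therefore
$$|D\mathcal T(Q)E|_{\rm av}^2=\frac km\operatorname{avg}|FE_s|^2+\frac{k(k-1)}m\operatorname{avg}\langle F_{Q_t}E_s,F_{Q_s}E_t\rangle.\tag{III.8}$$
The first average is over $s$ and core bundles of length $\ell+1$ avoiding its block. The second is over $s,t$ in different blocks and core bundles of length $\ell$ avoiding both. By (d) and Lemma 1, the first term is at least $\frac k2\|E\|_{\rm av}^2$.

Let $e_i^2$ and $H_i$ be the averages of $\tau(E_s^2)$ and $E_sQ_s$ over the $i$-th core block. Fix $i\ne j$, and average the second term over $s$ in block $i$ and $t$ in block $j$. By (d), up to an error $O(\eta e_ie_j)$, we may replace it by the combination of monomials in Lemma 1. The following monomials have average $O(\eta e_ie_j)$.

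* Those containing a factor $\tau(Q_s)$, $\tau(Q_t)$ or $\tau(Q_sQ_t)$. This follows from (a) and Hölder's inequality.
* Those containing $\tau(E_s)$. By (a), the Gram matrix $(\tau(Q_sQ_{s'}))$ of a block has norm at most 2. So $Z=\operatorname{avg}_s\tau(E_s)Q_s$ satisfies $\tau(Z^2)\le2e_i^2/b$, and Hölder's inequality applies. The same holds for $\tau(E_t)$.
* The monomial $\tau(E_sQ_t)\tau(E_tQ_s)$. The same Gram bound gives $\operatorname{avg}_t\tau(E_sQ_t)^2\le2\tau(E_s^2)/b$.
* The monomial $\tau(E_sQ_tQ_sE_t)$. This follows from (c).

Up to cyclic shifts and reversal, three monomials remain:
$$\tau(E_sQ_sE_tQ_t),\qquad\tau(E_sQ_sQ_tE_t),\qquad\tau(E_sQ_s)\tau(E_tQ_t).$$
Their contribution is
$$p(H_i,H_j)=\alpha_1\tau(H_iH_j)+\alpha_2\tau(H_iH_j^T)+\alpha_3\tau(H_i)\tau(H_j).$$
The coefficients are nonnegative, bounded, and independent of $i$, $j$ and $R$.

With $H=H(E)$, bilinearity gives
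$$\operatorname{avg}_{i\ne j}p(H_i,H_j)=\frac R{R-1}p(H,H)-\frac1{R-1}\operatorname{avg}_ip(H_i,H_i).$$
Here $p(H,H)\ge-\alpha_1\|H_-(E)\|_2^2/m$. Also $p(H_i,H_i)\le Ce_i^2$, with $C$ independent of $R$. For $R$ large, and then $m$ large, (III.8) is therefore at least $\frac k4\|E\|_{\rm av}^2-C'\|H_-(E)\|_2^2/m$. ∎

**Lemma 7.** *If $\|Z-Q\|_{\max}\le\eta^{1/5}$, then*
$$|D^2\mathcal T(Z)[E,E']|_{\rm av}\lesssim\|E\|_{\rm av}\|E'\|_{\max}.$$

*Proof.* It suffices to treat one choice of $k$ blocks, one cyclic order, and one placement of $E$ and $E'$. Such a term is $\mathrm{tr}(X^1_{s_1}\cdots X^k_{s_k})$, where $X^1=E$, one other family is $E'$, and the remaining $\ell$ families are $Z$. Its mean square is the trace of the operator $\Phi_1\cdots\Phi_k$ on $\mathbb R^{m\times m}$, where
$$\Phi_i(A)=\operatorname{avg}_sX^i_sAX^i_s.$$

The factor belonging to $E'$ has $2\to2$ and $\infty\to\infty$ norms at most $\|E'\|_{\max}^2$. By (b), each factor belonging to $Z$ equals $\Omega+\Delta_i$, with $\|\Delta_i\|_{2\to2}\lesssim\eta^{1/5}$ and $\|\Delta_i\|_{\infty\to\infty}\lesssim1$. All these maps are self-adjoint. Expand the product.

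A term containing $\Omega$ splits at the occurrences of $\Omega$ into a product of numbers $\tau(\mathcal C(I))$, where each $\mathcal C$ is a composition of consecutive factors. The number containing $\Phi_1$ has the form $\operatorname{avg}_s\tau(A^TE_sA'E_s)$, where $A$ and $A'$ are images of $I$ under other factors. Its absolute value is $\lesssim\|A\|_\infty\|A'\|_\infty\|E\|_{\rm av}^2$. By the $\infty\to\infty$ bounds, the whole term is $O(\|E\|_{\rm av}^2\|E'\|_{\max}^2)$.

For the term without $\Omega$, the trace norm of the operator $\Phi_1$ is at most $\operatorname{avg}_s\|E_s\|_1^2\lesssim m^2\|E\|_{\rm av}^2$. This term is therefore $O(m^2\eta^{\ell/5}\|E\|_{\rm av}^2\|E'\|_{\max}^2)$, and (II.2) finishes the proof. ∎

We can now prove the main result of this section.

**Theorem III.1.** *Under Assumption 1, from input of accuracy $\zeta\le m^{-3}$ we can compute $\hat Q$ with $\mathrm{dist}(\hat Q,Q)\le m^3\zeta$, in $d\cdot\mathrm{poly}(m,\log(1/\zeta))$ operations. The degree of the polynomial is absolute.*

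*Proof.* Suppose that, after a rotation of $Q$, the current estimate on the core is $Z=Q+E$, with known bounds
$$\|E\|_{\rm av}\le e,\qquad\|E\|_{\max}\le\rho\le\eta^{1/5}.$$
Rotating $Q$ changes neither Assumption 1 nor the exact input. Let $\hat{\mathcal T}$ be the given approximation of $\mathcal T(Q)$. Solve, to additive error $\zeta$, the convex program
$$\min_G\ |\hat{\mathcal T}-\mathcal T(Z)-D\mathcal T(Z)G|_{\rm av}\quad\text{subject to}\quad\|G\|_{\rm av}\le e,\ \ \|G\|_{\max}\le\rho.$$

By Lemma 7, the feasible point $-E$ has value $O(\zeta+\rho e)$. So $E'=E+G$ satisfies $|D\mathcal T(Z)E'|_{\rm av}\lesssim\zeta+\rho e$. A second application of Lemma 7 gives the same bound for $|D\mathcal T(Q)E'|_{\rm av}$.

Put $\Xi=H_-(E')$ and $E''_s=E'_s-(\Xi Q_s-Q_s\Xi)$. Then $\|\Xi\|_\infty\lesssim\rho$ and $\|\Xi\|_2\lesssim\sqrt m\,e$. Rotation invariance gives $D\mathcal T(Q)E''=D\mathcal T(Q)E'$. By (b) and $\tau(\Xi)=0$,
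$$\big\|\operatorname{avg}_s(\Xi Q_s-Q_s\Xi)Q_s-\Xi\big\|_2\le2\eta\|\Xi\|_2.$$
Hence $\|H_-(E'')\|_2\lesssim\eta\sqrt m\,e$, and Lemma 6 gives $\|E''\|_{\rm av}\lesssim\zeta+(\rho+\eta)e$.

The rotated family $Q_s'=\exp(\Xi)Q_s\exp(-\Xi)$ equals $Q_s+\Xi Q_s-Q_s\Xi$ up to Frobenius error $O(\|\Xi\|_\infty\|\Xi\|_2)$. Therefore
$$\|Z+G-Q'\|_{\rm av}\le C(\zeta+\eta^{1/5}e),\qquad\|Z+G-Q'\|_{\max}\le C\rho.\tag{III.9}$$

Start from Lemma 5, with $e_0=\rho_0=C\eta^{1/4}$. While $e_t\ge\zeta/\eta$, replace $Z$ by $Z+G$ and set
$$e_{t+1}=\eta^{1/6}e_t,\qquad\rho_{t+1}=\min\{C\rho_t,\ \sqrt{Rbm}\,e_{t+1}\}.$$
These are valid bounds by (III.9) and $\|\cdot\|_{\max}\le\sqrt{Rbm}\,\|\cdot\|_{\rm av}$. The requirement $\rho_t\le\eta^{1/5}$ holds throughout. Indeed, $\rho_t\le C^\ell\rho_0$ for $t\le\ell$, and $\rho_t\le e_0$ for $t\ge\ell$ by (II.2). After $O(\log(1/\zeta))$ steps and a rotation of $Q$, every core index satisfies
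$$\|Z_s-Q_s\|_2\le\sqrt{Rbm}\,\zeta/\eta\le m\zeta.$$

Finally, take a core bundle of length $\ell$, and form $\hat F$ from $Z$ in the same way as $F$ is formed from $Q$. Then $\hat F=F+O(m^{3/2}\zeta)$, and the smallest singular value of $F$ is at least $1/2$. For each $a\le d$, the input gives $FQ_a$ with error at most $\sqrt m\zeta$. Applying $\hat F^+$ to this vector gives $Q_a$ with Frobenius error $O(m^2\zeta)$, which is at most $m^3\zeta$.

Since $b^{2\ell+1}\le m^{102}$, every array used has size at most $d$ times an absolute power of $m$. The convex programs can be solved by the ellipsoid method. This gives the operation count. ∎

## IV. Recovery under Gaussian instances

Two facts remain to be checked. The first is proved in the Appendix.

**Lemma 8.** *If $m^\gamma\le d\le e^{\sqrt m}$, independent GOE matrices satisfy Assumption 1 with probability at least $1-m^{-2}$.*

**Lemma 9.** *Suppose $\max_a\|Q_a\|_\infty\le3$ and $d\le e^{\sqrt m}$. Then $m^{C/\gamma}\zeta^{-2}$ samples give the input of Section III with probability at least $1-m^{-2}$, where $C$ is absolute.*

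*Proof.* Put $k=2\ell+1$. Each coordinate of $Y$ is at most $3|x|^2$ in absolute value. So a product of $j\le k$ coordinates has second moment $O(m^{2j})$.

A cumulant of order at most $k$ is a fixed polynomial in mixed moments. On the relevant range its Lipschitz constant is $O(m^k)$. It therefore suffices to estimate $O(db^k)$ moments to accuracy $c\zeta m^{-k}$. By Chebyshev's inequality and the median of means, $O(m^{4k}\zeta^{-2}\log(dm))$ samples are enough. ∎

*Proof of Theorem I.1.* Apply Lemmas 8 and 9 with $\zeta=\epsilon m^{-3}$, and then Theorem III.1. The failure probability is at most $2m^{-2}$. ∎

## V. Minimax Lower Bound

We prove Theorem I.2 by showing that a short list of traces nearly determines the law of $Y$. That list carries too little information to locate $Q$. The bound is an average over GOE instances, so it also holds in the minimax sense. Constants in this section are absolute.

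Let $\mathcal G$ be the set of $Q$ such that, for all $z\in\mathbb R^d$,
$$\|Q(z)\|_\infty\le6|z|,\qquad m|z|^2/2\le\|Q(z)\|_2^2\le2m|z|^2.$$
For each unit $z$, the matrix $Q(z)$ is GOE. A net argument gives $\mathbb P(\mathcal G^c)\le e^{-cm}$.

Put $r=\lfloor\log m/(2\log d)\rfloor$ and $\delta=m^{-r/4}$. Then $20\le r\le\log m$ and $d^r\le\sqrt m$. There are at most $2\sqrt m$ traces $\mathrm{tr}(Q_{a_1}\cdots Q_{a_k})$ with $1\le k\le r$. On $\mathcal G$, each is bounded by $m6^r$. Rounding them down to multiples of $m^{-r}$ partitions $\mathcal G$ into at most $e^m$ cells.

**Lemma 10.** *If $Q$ and $Q'$ lie in the same cell, the corresponding laws of $Y$ are at total variation distance $O(\delta)$.*

*Proof.* Let $M_Q(w)=\mathbb E\exp(w^TY/\sqrt m)$. For complex $w$ with $|w|\le2m^{1/8}$, formula (II.1) gives
$$|\log M_Q(w)-\log M_{Q'}(w)|\le m^{-r}+2m\sum_{k>r}(Cm^{-3/8})^k\le\delta.\tag{V.1}$$
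Let $\mu$ and $\Sigma$ be the mean and covariance of $Y/\sqrt m$ under $Q$. Then $I\preceq\Sigma\preceq4I$, and in the same range of $w$,
$$\log M_Q(w)=\mu^Tw+\tfrac12w^T\Sigma w+O(m^{-1/8}).\tag{V.2}$$

Fix $y$ with $|y-\mu|\le m^{1/8}$, and put $u=\Sigma^{-1}(y-\mu)$. For real $z$,
$$|M_Q(u+iz)|=M_Q(u)\prod_{j=1}^m(1+4\nu_j^2)^{-1/4},$$
where the $\nu_j$ are the eigenvalues of $TQ(z)T/\sqrt m$ and $T=(I-2Q(u)/\sqrt m)^{-1/2}$. On $\mathcal G$ we have $\sum\nu_j^2\gtrsim|z|^2$ and $\max\nu_j^2\lesssim|z|^2/m$. So at least $cm$ of the $\nu_j^2$ are at least $c|z|^2/m$, and the product is at most $(1+c|z|^2/m)^{-cm}$. Consequently
$$\int_{|z|>m^{1/8}}|M_Q(u+iz)|\,dz\le M_Q(u)\,m^de^{-cm^{1/4}}.\tag{V.3}$$
The same bound holds for $Q'$.

Fourier inversion of the tilted law gives the density of $Y/\sqrt m$:
$$p_Q(y)=(2\pi)^{-d}\int M_Q(u+iz)\,e^{-(u+iz)^Ty}\,dz.$$
Use the same $u$ for $Q'$. For $|z|\le m^{1/8}$, (V.1) and (V.2) bound the difference of the two integrands by
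$$C\delta\exp\big(-\tfrac12u^T\Sigma u-\tfrac12z^T\Sigma z\big).$$
The rest of the integral is controlled by (V.3), since $(Cm)^de^{-cm^{1/4}}\le\delta$. Hence $|p_Q(y)-p_{Q'}(y)|$ is at most $C\delta$ times the $\mathcal N(\mu,\Sigma)$ density at $y$.

By (V.2) and a Chernoff bound in each coordinate, $p_Q$ has mass at most $Cd\,e^{-cm^{1/4}/d}\le\delta$ outside the ball $|y-\mu|\le m^{1/8}$. Integrating over the ball shows that $p_{Q'}$ also has mass $O(\delta)$ outside it, and proves the lemma. ∎

Next fix any family $Z$, and put $D=m(m+1)/2$. Suppose $Q\in\mathcal G$ and $\mathrm{dist}(Z,Q)\le\epsilon_0\sqrt m$. Then some $V$ in an $\epsilon_0$-net of the orthogonal group satisfies
$$\|Z_a-VQ_aV^T\|_2\le4\epsilon_0\sqrt m\qquad(a=1,2).$$
For fixed $V$, the Gaussian density bound shows that this has probability at most $(C\epsilon_0)^{2D}$. For a small absolute constant $\epsilon_0$, it follows that
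$$\mathbb P\big(Q\in\mathcal G,\ \mathrm{dist}(Z,Q)\le\epsilon_0\sqrt m\big)\le(C/\epsilon_0)^D(C\epsilon_0)^{2D}\le e^{-m^2}.\tag{V.4}$$

Choose one representative in each cell, and replace the samples from $Q$ by samples from its representative. By Lemma 10, this changes the success probability by at most $Cn\delta$. For a fixed representative, the output of the estimator is independent of $Q$, so (V.4) applies. Summing over the cells gives
$$\mathbb P\big(\mathrm{dist}(\hat Q,Q)\le\epsilon_0\sqrt m\big)\le e^{-cm}+Cn\delta+e^{m-m^2}.$$
The hypothesis on $n$ implies $n\le m^{r/4-1}$. This proves Theorem I.2. ∎

## Appendix. Proof of Lemma 8

The bound $\max_a\|Q_a\|_\infty\le3$ and condition (a) follow from standard Gaussian concentration, with failure probability at most $e^{-cm}$.

For (b)–(e), write $Q_s=\sqrt{2/m}\,g_s$, where $g_s$ is standard Gaussian in $\mathbb S$. Treat each block as one Gaussian vector, and condition on $X$ and $X'$ where they occur. We apply Proposition 1 with $r=\lceil5\log m\rceil$. By Markov's inequality, a chaos of bounded order whose flattenings are $O(b^{-1/2})$ has norm at most $b^{-1/2}(\log m)^{O(1)}=o(\eta)$, except with probability $m^{-10}$. Only $O(b^2)=O(m)$ such events are needed. So it suffices to bound flattenings.

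*Counting rule.* The coefficient tensor of a product of matrix variables, or of its trace, is a tensor product of *bonds*, one for each pair of adjacent matrix indices. A bond is an identity matrix, or a fixed matrix $X$ with $\|X\|_\infty\le3$. In a flattening, a bond with both ends on one side contributes its Frobenius norm $O(\sqrt m)$. A *cut* bond contributes its spectral norm $O(1)$.

Thus a trace of $p$ variables with $c$ cut bonds has flattening norm $O(m^{(p-c)/2})$. Here $c\ge2$ if both sides contain a variable. Restricting the variables to $\mathbb S$ does not increase these norms. In the same way, a Kronecker delta between two block indices contributes $\sqrt b$ if they are on the same side, and $1$ otherwise.

*Decoupling.* Let $\Sigma_B=\operatorname{avg}_{s\in B}g_sg_s^*$, and let $\tilde g_s$ be independent copies of the $g_s$. Then $\Sigma_B-\mathrm{Id}$ is the conditional expectation, given $g$, of
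$$\operatorname{avg}_s(g_sg_s^*-\tilde g_s\tilde g_s^*)=\operatorname{avg}_s(h_sh_s'^*+h_s'h_s^*).$$
Here $h_s,h_s'=(g_s\pm\tilde g_s)/\sqrt2$ are independent standard Gaussians. By Jensen's inequality, in moment bounds we may replace $\Sigma_B-\mathrm{Id}$ by $\operatorname{avg}_sh_sh_s'^*$ at the cost of a factor 2.

*Condition (b).* We have $\mathbb E\Phi_B(A)=\Omega(A)+A^T/m$. After decoupling, the two fluctuations become $\operatorname{avg}_sQ_s\otimes Q_s'$ and $\operatorname{avg}_sQ_sQ_s'$, where $Q'$ is an independent copy. In each case the normalization is $2/(bm)$, the delta contributes at most $\sqrt b$, and at most two bonds are uncut. So every flattening is $O(b^{-1/2})$.

*Condition (c).* The matrix $(Q_tQ_s)_{s,t}$ has normalization $2/m$ and three bonds, of which at least one is cut. Both deltas contribute $\sqrt b$ only when the Gaussian vector of $B$ is on the row side and that of $B'$ is on the column side. In that case all three bonds are cut, and the norm is $O(b/m)$. In all other cases it is $O(\sqrt b)$. Dividing by $b$ gives $O(b^{-1/2})$.

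*Condition (d).* Define $T_X:\mathbb S\to\mathbb S^{\otimes k}$ by
$$\langle T_XA,Z_1\otimes\cdots\otimes Z_k\rangle=\sqrt m\,(2/m)^{k/2}\,\Theta(A,X,Z_1,\ldots,Z_k).$$
By the counting rule, the flattenings of this form in $A,Z_1,\ldots,Z_k$ are $O(1)$ when both sides contain a variable, and $O(m)$ otherwise. We have
$$F_X^*F_{X'}=T_X^*(\Sigma_{B_1}\otimes\cdots\otimes\Sigma_{B_k})T_{X'}.$$

Write each $\Sigma_{B_i}$ as $\mathrm{Id}+(\Sigma_{B_i}-\mathrm{Id})$ and expand. The constant term is $\Gamma_{X,X'}$. Consider the term whose centered factors form a set $\Lambda\ne\emptyset$, and decouple them. The averages and deltas contribute at most $b^{-|\Lambda|/2}$. The remaining tensor is the contraction of $T_X$ and $T_{X'}$ over the variables outside $\Lambda$.

Suppose $|\Lambda|<k$. Up to tensoring with identities, each flattening of this contraction is a product of a flattening of $T_X$ and a flattening of $T_{X'}$. The first separates the row variable $A$ from the contracted variables. The second separates the contracted variables from the column variable $A'$. Both are $O(1)$, so the total is $O(b^{-1/2})$.

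If $|\Lambda|=k$, the total is $O(m^2b^{-k/2})$, which is $O(b^{-1/2})$ by (II.2).

*Condition (e).* Call a cyclic order in $K_X$ *separated* if, after deleting $X$, the matrices of each bundle are consecutive. Let $w_S\in\mathbb S$ be the sum of the products of $Q_S$ in all orders, so that $\Theta(A,Q_S)=\langle A,w_S\rangle$.

The separated orders with $X$ inside or next to the first bundle sum to $F_XF'^*$. Those with $X$ inside or next to the second sum to $FF_X'^*$. The orders with $X$ between the bundles have been counted twice. They sum to
$$(m/b^\ell)\langle w_S,J(X)w_{S'}\rangle=(FJ(X)F'^*)(S,S').$$
So the separated orders give exactly the main term in (e).

Any other order is a chaos in $2\ell$ independent Gaussian vectors. Consider a flattening with $c$ cut bonds, in which $j$ of these vectors are on the side of their own bundle. Its norm is
$$O\big(m^{1-c/2}\,b^{j/2-\ell}\big).$$
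There are three cases.

* If $j=2\ell$, then $c\ge4$ because the order is not separated. The norm is $O(1/m)$.
* If $j<2\ell$ and $c\ge2$, the norm is $O(b^{-1/2})$.
* If $c=0$, all the vectors are on one side, so $j=\ell$. The norm is $O(mb^{-\ell/2})$.

By (II.2), each bound is $O(b^{-1/2})$. This proves (e) and the lemma. ∎
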